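# On the Optimal Convergence Factor per Real Solve for Complex Combinations of Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear systems with coefficient matrix $\mathbf A=\sum_jc_j\mathbf B_j$. The $\mathbf B_j$ are real symmetric positive semidefinite with positive definite sum $\mathbf M$. The complex numbers $c_j$ are not all equal, and their convex hull omits the origin. The main convergence theorem of Bai, Benzi and Chen for the *preconditioned modified HSS* (**PMHSS**) iteration concerns two terms. For any number of terms, we construct an iteration that solves one real system with $\mathbf M$ per step and has convergence factor $(\sqrt{\kappa_\star}-1)/(\sqrt{\kappa_\star}+1)$ per two steps. Here $1/\kappa_\star$ is the smallest positive product of a point of $\operatorname{conv}\{c_j\}$ and a point of $\operatorname{conv}\{1/c_j\}$. In the worst case over the $\mathbf B_j$ and their dimension, this factor is optimal among deterministic and randomized methods that access the matrices through real solves with $\mathbf M$ and products of the $\mathbf B_j$ with the solutions. As an application, let $\mathbf W,\mathbf T$ be real symmetric positive semidefinite, and suppose that $\mathbf W+\mathbf T$ has a real symmetric positive definite preconditioner with relative condition number $\kappa$. Then $\mathbf W+\imath\mathbf T$ can be treated with this preconditioner alone, with $\kappa_\star\le6\kappa-4$.

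**Keywords:** complex symmetric linear system, PMHSS iteration, real arithmetic, inexact solves, lower bound.

**AMS(MOS) Subject Classifications:** 65F10, 65F08, 68Q17.

## 1 Introduction

This paper is concerned with systems of linear equations

$$\mathbf A\mathbf x=\mathbf b,\qquad \mathbf A=\sum_{j=1}^mc_j\mathbf B_j\in\mathbb C^{n\times n},\qquad \mathbf x,\mathbf b\in\mathbb C^n,\tag{1.1}$$

where the $\mathbf B_j\in\mathbb R^{n\times n}$ are symmetric positive semidefinite and the known numbers $c_j\in\mathbb C$ are not all equal. We assume that

$$\mathbf M:=\sum_{j=1}^m\mathbf B_j\ \text{ is positive definite}\qquad\text{and}\qquad 0\notin\operatorname{conv}\{c_1,\dots,c_m\}.\tag{1.2}$$

The cost of a method is measured in *real solves*, that is, solutions of a real symmetric positive definite system with one real right-hand side. A complex right-hand side costs two real solves. We write $\imath=\sqrt{-1}$ and $\|\mathbf x\|_{\mathbf M}^2=\mathbf x^*\mathbf M\mathbf x$, and we assume exact arithmetic.

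The best-known case is $\mathbf A=\mathbf W+\imath\mathbf T$ with $\mathbf W,\mathbf T$ real symmetric positive semidefinite. For it, Bai, Benzi and Chen [4] introduced the following scheme.

**Method 1.1. (The PMHSS Iteration Method [4])** *Choose $\alpha>0$, a real symmetric positive definite $\mathbf V$, and $\mathbf x^{(0)}\in\mathbb C^n$. For $k\ge0$, solve*

$$\begin{cases}(\alpha\mathbf V+\mathbf W)\mathbf x^{(k+\frac12)}=(\alpha\mathbf V-\imath\mathbf T)\mathbf x^{(k)}+\mathbf b,\\ (\alpha\mathbf V+\mathbf T)\mathbf x^{(k+1)}=(\alpha\mathbf V+\imath\mathbf W)\mathbf x^{(k+\frac12)}-\imath\mathbf b.\end{cases}$$

For $\mathbf V=\mathbf W$, an iteration reduces to two real solves with $\alpha\mathbf W+\mathbf T$. Theorem 3.1 of [4] bounds the spectral radius of this iteration by

$$\frac{\sqrt{\alpha^2+1}}{\alpha+1},\tag{1.3}$$

assuming only $\operatorname{null}(\mathbf W)\cap\operatorname{null}(\mathbf T)=\{0\}$. The least value of (1.3) is $\sqrt2/2$. This setting is (1.1)-(1.2) with $\mathbf B_1=\alpha\mathbf W$, $\mathbf B_2=\mathbf T$ and $(c_1,c_2)=(1/\alpha,\imath)$. The replacement of the exact solves by a spectrally equivalent preconditioner was left open in [4].

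Faster methods are known for two terms. The real-valued method of Axelsson and Kucherov [2], the accelerated block preconditioner in [3], and the preconditioned GSOR method [10] reach the factor $(\sqrt2-1)/(\sqrt2+1)$ per two exact real solves. Variants of PMHSS with inexact solves are studied in [1, 5]. For many terms there is the scheme of Eyre and Milton [8], designed for composite materials. Its factor per two real solves is bounded by

$$\max_j\left|\frac{c_j-c_0}{c_j+c_0}\right|,\tag{1.4}$$

where $c_0$ is a reference value.

We determine the optimal factor for every admissible set of coefficients. Put

$$\mathcal P=\operatorname{conv}\{c_1,\dots,c_m\},\qquad\mathcal Q=\operatorname{conv}\{1/c_1,\dots,1/c_m\},$$

and define

$$\kappa_\star=\max\left\{\frac1{pq}:\ p\in\mathcal P,\ q\in\mathcal Q,\ pq\in(0,\infty)\right\},\qquad\varrho=\left(\frac{\sqrt{\kappa_\star}-1}{\sqrt{\kappa_\star}+1}\right)^{1/2}.\tag{1.5}$$

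Theorem 3.1 shows that a three-term recurrence reduces the relative error to $K_1\varrho^N$ with $N$ real solves with $\mathbf M$. Theorem 3.2 shows that no method, even a randomized one, can guarantee less than $K_0\varrho^N$ in all dimensions if it uses $N$ such solves and products of the $\mathbf B_j$ with the solutions. The constants $K_0,K_1>0$ depend only on the $c_j$.

For $(c_1,c_2)=(1,\imath)$ we have $\kappa_\star=2$ and recover the factor of [2, 3, 10]. In general, $\varrho^2$ never exceeds (1.4). With three terms, the result covers any real symmetric positive definite preconditioner for which the field of values lies in a given triangle omitting the origin (Corollary 3.1). With four terms, it gives an explicit upper bound for the inexact problem raised in [4] (Theorem 3.3).

Several ingredients are borrowed.

- The recurrence is a Chebyshev semi-iteration [9]. Computing one real sequence and recovering the complex solution from it follows the idea of [2].
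- The lens-shaped region in Lemma 2.2 is that of the elementary Bergman–Milton bounds for two-phase composites. Arithmetic and harmonic means arise there from laminates; see [11].
- Replacing a phase by a fictitious composite in order to accelerate an iteration is an idea of Milton [12].
- The product of the distances from the origin to the fields of values of a matrix and its inverse appears in Starke's GMRES bound [14].
- The lower bound follows the approach of Nemirovsky [13], and treats randomization by random rotations as in [6, 7].

The contribution here is the formula (1.5) for arbitrary coefficients, together with the matching bounds.

Section 2 constructs the iteration. Section 3 proves its convergence and optimality and treats inexact solves. Section 4 works out examples, and Section 5 discusses what remains open.

## 2 The RCE Iteration Method

We shall represent a multiple of $\mathbf M^{-1}\mathbf A$ as a Schur complement of $\zeta\mathbf I-\mathbf Z$, where $\zeta$ is not real and $\mathbf Z$ is a real self-adjoint contraction. The first lemma selects $\zeta$.

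**Lemma 2.1.** *The maximum in (1.5) is attained at a pair $(p_\star,q_\star)$, and $\kappa_\star>1$. Put $\gamma=-\log\varrho$, so that $\tanh\gamma=\kappa_\star^{-1/2}$. There are $\omega\in(0,\pi)$ and $\mu\in\mathbb C\setminus\{0\}$ such that $\zeta=\cosh(\gamma+\imath\omega)$ satisfies*

$$\operatorname{Im}(\mu c_j)\ge\operatorname{Im}\zeta>0\qquad\text{and}\qquad\operatorname{Im}\frac{\zeta^2-1}{\mu c_j}\ge\operatorname{Im}\zeta,\qquad j=1,\dots,m.\tag{2.1}$$

*Proof.* By (1.2), the $c_j$ lie in an open half-plane bounded by a line through the origin. The $1/c_j$ lie in the conjugate half-plane, so $0\notin\mathcal Q$. Hence the admissible pairs in (1.5) form a compact set. This set contains $(c_1,1/c_1)$, so the maximum is attained and $\kappa_\star\ge1$.

Let $\mathcal C\subset\mathbb C$ be the convex cone generated by the numbers $c_j/p_\star-1$ and $1/(c_jq_\star)-1$. Suppose that $-1\in\mathcal C$. Then $-1=d+d'$, where $p_\star(1+td)\in\mathcal P$ and $q_\star(1+t'd')\in\mathcal Q$ for all small $t,t'\ge0$. Since $d'=-1-d$,

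$$\operatorname{Im}[(1+td)(1+t'd')]=(\operatorname{Im}d)\,[t-t'-tt'(1+2\operatorname{Re}d)].$$

This vanishes for $t'=t/(1+t(1+2\operatorname{Re}d))$. The product $(1+td)(1+t'd')$ is then real and equals $1-t+O(t^2)$, which contradicts the choice of $(p_\star,q_\star)$.

Thus $-1\notin\mathcal C$. By Farkas' lemma there is $\upsilon\in\mathbb C$ with $\operatorname{Re}\upsilon=1$ and

$$\operatorname{Re}\frac{\upsilon c_j}{p_\star}\ge1,\qquad\operatorname{Re}\frac{\upsilon}{c_jq_\star}\ge1,\qquad j=1,\dots,m.\tag{2.2}$$

If $\kappa_\star=1$, then $z=c_j/p_\star$ satisfies $\operatorname{Re}(\upsilon z)\ge1$ and $\operatorname{Re}(\upsilon\bar z)\ge|z|^2$. Adding these gives $2\operatorname{Re}z\ge1+|z|^2$, so $z=1$. All $c_j$ would then be equal. Therefore $\kappa_\star>1$.

Define $\omega\in(0,\pi)$ by $\cot\omega=-\sqrt{\kappa_\star}\operatorname{Im}\upsilon$. Then

$$\operatorname{Im}\zeta=\sinh\gamma\sin\omega>0,\qquad\sinh(\gamma+\imath\omega)=\imath\upsilon\cosh\gamma\sin\omega.$$

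As $p_\star q_\star=\tanh^2\gamma$, it follows that $\zeta^2-1=(\imath\upsilon\operatorname{Im}\zeta)^2/(p_\star q_\star)$. With $\mu=\imath\upsilon\operatorname{Im}\zeta/p_\star$, the inequalities (2.2) become (2.1). □

**Lemma 2.2.** *For each $j$ there is a real matrix $\mathbf Z_j=\begin{pmatrix}f_j&g_j\\g_j&h_j\end{pmatrix}$ with eigenvalues in $[-1,1]$ such that*

$$\mu c_j=\zeta-f_j-\frac{g_j^2}{\zeta-h_j}.\tag{2.3}$$

*Proof.* Let $w=1/(\mu c_j)$. The first inequality in (2.1) places $w$ in the closed disk whose boundary consists of $0$ and the points $1/(\zeta-\xi)$, $\xi\in\mathbb R$. The second places $w$ in the half-plane

$$\mathcal H=\{z:\operatorname{Im}((\zeta^2-1)z)\ge\operatorname{Im}\zeta\}.$$

We have $0\notin\mathcal H$ and

$$\operatorname{Im}\frac{\zeta^2-1}{\zeta-\xi}=\left(1+\frac{1-\xi^2}{|\zeta-\xi|^2}\right)\operatorname{Im}\zeta.$$

So the boundary points of the disk that lie in $\mathcal H$ are those with $|\xi|\le1$. The chord through $w$ parallel to $\partial\mathcal H$, which may be a single point, lies in $\mathcal H$. Hence

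$$w=\frac{\theta}{\zeta-\xi_1}+\frac{1-\theta}{\zeta-\xi_2}\qquad\text{with}\quad\theta\in[0,1],\quad\xi_1,\xi_2\in[-1,1].$$

Set

$$f_j=\theta\xi_1+(1-\theta)\xi_2,\qquad h_j=(1-\theta)\xi_1+\theta\xi_2,\qquad g_j=\sqrt{\theta(1-\theta)}\,(\xi_1-\xi_2).$$

Then $\mathbf Z_j$ has eigenvalues $\xi_1,\xi_2$, and $w$ is the $(1,1)$ entry of $(\zeta\mathbf I-\mathbf Z_j)^{-1}$. The Schur complement formula gives (2.3). □

These scalars depend only on $c_1,\dots,c_m$. They define the *real Chebyshev embedding* (**RCE**) iteration.

**Method 2.1. (The RCE Iteration Method)** *Let $\tau_k=\cosh(k(\gamma+\imath\omega))$. Set $\mathbf u^{(0)}=\mathbf w_j^{(0)}=\mathbf w_j^{(1)}=0$, and solve $\mathbf M\mathbf u^{(1)}=\operatorname{Re}(\mu\mathbf b)$. For $k\ge1$, compute the real vectors*

$$\begin{cases}\mathbf M\mathbf y^{(k)}=\sum_j\mathbf B_j\big(f_j\mathbf u^{(k)}+g_j\mathbf w_j^{(k)}\big)+\operatorname{Re}(\tau_k\mu\mathbf b),\\[2pt] \mathbf u^{(k+1)}=2\mathbf y^{(k)}-\mathbf u^{(k-1)},\\[2pt] \mathbf w_j^{(k+1)}=2\big(g_j\mathbf u^{(k)}+h_j\mathbf w_j^{(k)}\big)-\mathbf w_j^{(k-1)},\qquad j=1,\dots,m.\end{cases}$$

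*The $k$-th approximate solution is*

$$\mathbf x^{(k)}=\imath\,\frac{\bar\tau_k\mathbf u^{(k-1)}-\bar\tau_{k-1}\mathbf u^{(k)}}{\operatorname{Im}(\tau_k\bar\tau_{k-1})}.\tag{2.4}$$

The vector $\mathbf x^{(k)}$ costs $k$ real solves, all with the same matrix. A nonzero initial guess is handled by applying the method to the residual equation.

## 3 Theoretical Results

We first bound the error at every step. The $\mathbf B_j$ need not commute.

**Theorem 3.1.** *Under the assumptions (1.1)-(1.2), the following hold:*

*(i) $\mathbf A$ is nonsingular;*

*(ii) the denominator in (2.4) is positive, and for all $k\ge1$,*

$$\|\mathbf x-\mathbf x^{(k)}\|_{\mathbf M}\le K_1\varrho^k\|\mathbf x\|_{\mathbf M},\qquad K_1=\frac{4\sqrt\eta}{\varrho^2\operatorname{Im}\zeta},\qquad\eta=\max_j\frac{\operatorname{Im}(\mu c_j)}{\operatorname{Im}\zeta}.$$

*Proof.* For $\mathbf v\ne0$, the quotient $\mathbf v^*\mathbf A\mathbf v/\mathbf v^*\mathbf M\mathbf v$ lies in $\mathcal P$ and is therefore nonzero. This proves (i).

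On real tuples $\mathbf z=(\mathbf u,\mathbf w_1,\dots,\mathbf w_m)$, define the positive semidefinite form

$$\langle\mathbf z,\mathbf z'\rangle=\mathbf u^T\mathbf M\mathbf u'+\sum_j\mathbf w_j^T\mathbf B_j\mathbf w_j',$$

with seminorm $|\mathbf z|$, and the operator

$$\mathbf Z\mathbf z=\Big(\mathbf M^{-1}\sum_j\mathbf B_j(f_j\mathbf u+g_j\mathbf w_j),\ g_1\mathbf u+h_1\mathbf w_1,\ \dots,\ g_m\mathbf u+h_m\mathbf w_m\Big).$$

The form

$$\langle\mathbf z,\mathbf Z\mathbf z'\rangle=\sum_j\begin{pmatrix}\mathbf u\\\mathbf w_j\end{pmatrix}^T(\mathbf Z_j\otimes\mathbf B_j)\begin{pmatrix}\mathbf u'\\\mathbf w_j'\end{pmatrix}$$

is symmetric. The matrices $(\mathbf I\pm\mathbf Z_j)\otimes\mathbf B_j$ are positive semidefinite, so $|\langle\mathbf z,\mathbf Z\mathbf z\rangle|\le|\mathbf z|^2$. If $|\mathbf z|=0$, then $|\mathbf Z\mathbf z|^2=\langle\mathbf z,\mathbf Z^2\mathbf z\rangle=0$. Thus $\mathbf Z$ induces a self-adjoint contraction on the quotient by the null space of the form. For the Chebyshev polynomials $C_k$ of the first kind, this gives

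$$|C_k(\mathbf Z)\mathbf z|\le|\mathbf z|.\tag{3.1}$$

Associate with the solution $\mathbf x$ the complex tuple

$$\mathbf X=\Big(\mathbf x,\ \frac{g_1\mathbf x}{\zeta-h_1},\ \dots,\ \frac{g_m\mathbf x}{\zeta-h_m}\Big).$$

By (2.3), $(\zeta\mathbf I-\mathbf Z)\mathbf X=\mathbf F$, where $\mathbf F=(\mu\mathbf M^{-1}\mathbf b,0,\dots,0)$. The imaginary part of (2.3) reads

$$\frac{\operatorname{Im}(\mu c_j)}{\operatorname{Im}\zeta}=1+\frac{g_j^2}{|\zeta-h_j|^2}.$$

Consequently,

$$|\operatorname{Re}\mathbf X|^2+|\operatorname{Im}\mathbf X|^2=\sum_j\frac{\operatorname{Im}(\mu c_j)}{\operatorname{Im}\zeta}\,\mathbf x^*\mathbf B_j\mathbf x\le\eta\|\mathbf x\|_{\mathbf M}^2.\tag{3.2}$$

Since $\tau_k=C_k(\zeta)$, the tuples $\mathbf z^{(k)}=\operatorname{Re}(\tau_k\mathbf X)-C_k(\mathbf Z)\operatorname{Re}\mathbf X$ satisfy

$$\mathbf z^{(0)}=0,\qquad\mathbf z^{(1)}=\operatorname{Re}\mathbf F,\qquad\mathbf z^{(k+1)}=2\mathbf Z\mathbf z^{(k)}+2\operatorname{Re}(\tau_k\mathbf F)-\mathbf z^{(k-1)}.$$

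This is the recurrence of Method 2.1. By (3.1) and (3.2),

$$\|\operatorname{Re}(\tau_k\mathbf x)-\mathbf u^{(k)}\|_{\mathbf M}\le\sqrt\eta\,\|\mathbf x\|_{\mathbf M}.\tag{3.3}$$

Let $\Delta_k=\operatorname{Im}(\tau_k\bar\tau_{k-1})$. The Chebyshev recurrence gives $\Delta_1=\operatorname{Im}\zeta$ and $\Delta_{k+1}=\Delta_k+2|\tau_k|^2\operatorname{Im}\zeta$. Also, $\sinh(k\gamma)\le|\tau_k|\le\varrho^{-k}$. Hence

$$\Delta_k\ge\big(1+2\sinh^2((k-1)\gamma)\big)\operatorname{Im}\zeta\ge\tfrac12\varrho^{2-2k}\operatorname{Im}\zeta>0.$$

The right-hand side of (2.4) equals $\mathbf x$ when each $\mathbf u^{(l)}$ is replaced by $\operatorname{Re}(\tau_l\mathbf x)$. Therefore (3.3) yields

$$\|\mathbf x-\mathbf x^{(k)}\|_{\mathbf M}\le\frac{|\tau_k|+|\tau_{k-1}|}{\Delta_k}\sqrt\eta\,\|\mathbf x\|_{\mathbf M}\le K_1\varrho^k\|\mathbf x\|_{\mathbf M}.\qquad\square$$

To state the converse, we specify the class of competing methods. An *$N$-solve method* is given $n$, $\mathbf b$ and the $c_j$, and makes at most $N$ calls. In a call it supplies any $\mathbf r\in\mathbb R^n$ and receives

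$$\mathbf y=\mathbf M^{-1}\mathbf r\qquad\text{and}\qquad\mathbf B_1\mathbf y,\dots,\mathbf B_m\mathbf y.$$

It then returns any $\widehat{\mathbf x}\in\mathbb C^n$. Its choices may be arbitrary measurable functions of the data received so far and of a random seed.

Method 2.1 is of this kind, because it applies the $\mathbf B_j$ only to combinations of earlier solutions. So are GMRES preconditioned by $\mathbf M$ and, for two terms, PMHSS with $\mathbf V=\mathbf W$, both started from zero.

**Theorem 3.2.** *Let $c_1,\dots,c_m$ be not all equal, with $0\notin\mathcal P$, and let $N\ge0$. There is a dimension $n$, depending only on $m$ and $N$, with the following property. For every $N$-solve method there is a system (1.1)-(1.2) of order $n$, with these coefficients, $\mathbf M=\mathbf I$ and $\mathbf b\ne0$, on which*

$$\mathbb E\,\|\mathbf x-\widehat{\mathbf x}\|_{\mathbf M}\ge K_0\varrho^N\|\mathbf x\|_{\mathbf M},\qquad K_0=\tfrac12\varrho^2|q_\star|\min_j|c_j|.$$

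*The expectation is over the random seed.*

*Proof.* We embed in (1.1) a real positive definite problem with condition number $\kappa_\star$ and two right-hand sides. Step 2 treats methods that stay in the span of the vectors they have seen. Step 3 removes this restriction.

*Step 1: a reference system.* Write $p_\star=\sum_j\pi_jc_j$ and $q_\star=\sum_j\theta_j/c_j$ as convex combinations. Let $\mathbf a=(\sqrt{\theta_1},\dots,\sqrt{\theta_m})^T$ and $\mathbf D=\operatorname{diag}(c_1,\dots,c_m)$, and let $\mathbf e_j$ be the unit vectors of $\mathbb R^m$. For $t\in[0,1]$, put

$$\mathbf G(t)=\mathbf I-\mathbf a\mathbf a^T+\sqrt{1-t}\,\mathbf a\mathbf a^T,\qquad\mathbf B_j(t)=\pi_jt\,\mathbf a\mathbf a^T+\mathbf G(t)\mathbf e_j\mathbf e_j^T\mathbf G(t).$$

The $\mathbf B_j(t)$ are positive semidefinite and sum to $\mathbf I$. Define

$$\mathbf w(t)=\mathbf a+\sqrt{1-t}\,\big(q_\star^{-1}\mathbf D^{-1}\mathbf a-\mathbf a\big),\qquad\sigma(t)=t+\kappa_\star(1-t).$$

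Since $\mathbf a^T\mathbf D^{-1}\mathbf a=q_\star$, the vector in parentheses is orthogonal to $\mathbf a$. Thus $\mathbf a^T\mathbf w(t)=1$ and $\mathbf G(t)\mathbf w(t)=\sqrt{1-t}\,q_\star^{-1}\mathbf D^{-1}\mathbf a$. It follows that

$$\sum_jc_j\mathbf B_j(t)\mathbf w(t)=p_\star\sigma(t)\,\mathbf a,\qquad\|\mathbf w(t)\|_2\le\frac{\|\mathbf D^{-1}\mathbf a\|_2}{|q_\star|}\le\frac1{|q_\star|\min_j|c_j|}.\tag{3.4}$$

Let $d=N+2$ and $t_l=(1+\cos(l\pi/d))/2$ for $l=0,\dots,d$. The zero $t_\star>1$ of $\sigma$ satisfies $2t_\star-1=\cosh2\gamma$. The Lagrange basis polynomials for the nodes $t_l$ take values $(-1)^l\nu_l$ at $t_\star$, with $\nu_l>0$. Interpolating $C_d(2t-1)$ gives

$$\sum_l\nu_l=\cosh(2d\gamma)\le\varrho^{-2d}.\tag{3.5}$$

Interpolation also shows that

$$\sum_l\nu_l|P(t_l)|\ge1\quad\text{for every polynomial $P$ with $\deg P\le d$ and $P(t_\star)=1$.}\tag{3.6}$$

For $L\ge2$ and $n=(d+1)mL$, regard a vector of length $n$ as a family of $m\times L$ blocks indexed by $l=0,\dots,d$. Let $\mathbf B_j$ multiply block $l$ from the left by $\mathbf B_j(t_l)$. Then $\mathbf M=\mathbf I$. With the row $\boldsymbol\varepsilon=(1,\imath,0,\dots,0)$ of length $L$ and $\beta_l=\sqrt{\nu_l}\,\sigma(t_l)$, set

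$$\mathbf b_l=\beta_l\,\mathbf a\boldsymbol\varepsilon,\qquad\mathbf x_l=p_\star^{-1}\sqrt{\nu_l}\,\mathbf w(t_l)\boldsymbol\varepsilon.$$

By (3.4) and (3.5), $\mathbf A\mathbf x=\mathbf b$ and

$$2K_0\varrho^N\|\mathbf x\|_2\le\frac{\sqrt2}{|p_\star|}.\tag{3.7}$$

*Step 2: a degree bound.* Take $L=2$. Let $\mathcal K_0=\operatorname{span}_{\mathbb R}\{\operatorname{Re}\mathbf b,\operatorname{Im}\mathbf b\}$, and let

$$\mathcal K_k=\mathcal K_{k-1}+\operatorname{span}_{\mathbb R}\{\mathbf B_1\mathbf r_k,\dots,\mathbf B_m\mathbf r_k\}\quad\text{with arbitrary }\mathbf r_k\in\mathcal K_{k-1}.\tag{3.8}$$

The distance from a complex vector to a real subspace will mean the distance to its complex span. We claim that

$$\operatorname{dist}(\mathbf x,\mathcal K_N)\ge\frac{\sqrt2}{|p_\star|}.\tag{3.9}$$

We construct spaces $\mathcal V_k\subset\mathcal U_k$ of real polynomial rows of length two, with $t\mathcal V_k\subset\mathcal U_k$, such that every element of $\mathcal K_k$ has blocks

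$$\beta_l\big[\mathbf a\,\phi(t_l)+\sqrt{1-t_l}\,\mathbf Y(t_l)\big].\tag{3.10}$$

Here $\phi\in\mathcal U_k$, the rows of $\mathbf Y$ lie in $\mathcal V_k$, and $\mathbf a^T\mathbf Y=0$.

Let $\mathcal U_0$ consist of the constant rows, and let $\mathcal V_0=\{0\}$. If $\mathbf r_k$ is represented by $(\phi_k,\mathbf Y)$, put

$$\mathcal V_k=\mathcal V_{k-1}+\mathbb R\phi_k,\qquad\mathcal U_k=\mathcal U_{k-1}+\mathbb R\,t\phi_k.$$

The $j$-th row $\psi$ of $\mathbf a\phi_k+\mathbf Y$ lies in $\mathcal V_k$, and

$$\mathbf B_j(t)\big[\mathbf a\phi_k+\sqrt{1-t}\,\mathbf Y\big]=\mathbf a\big[\pi_jt\phi_k+\sqrt{\theta_j}(1-t)\psi\big]+\sqrt{1-t}\,\big(\mathbf e_j-\sqrt{\theta_j}\,\mathbf a\big)\psi.$$

This has the required form, which completes the construction.

Next, any $2\times2$ matrix with rows in $\mathcal U_k$ has a determinant of degree at most $k$. This is clear for $k=0$. For $k>0$, expand the determinant by bilinearity. The term with $t\phi_k$ in both rows vanishes. The other terms have degree at most $k$ by induction, because $\phi_k\in\mathcal U_{k-1}$.

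Now let $\mathbf v$ lie in the complex span of $\mathcal K_N$. By (3.10),

$$p_\star\mathbf a^T\mathbf v_l=\beta_l\,(1,\imath)\,\boldsymbol\Phi(t_l)$$

for a real polynomial $2\times2$ matrix $\boldsymbol\Phi$ with rows in $\mathcal U_N$. Put $\mathbf R=\mathbf I-\sigma\boldsymbol\Phi$. The rows of $\mathbf I$ also lie in $\mathcal U_N$, so bilinearity gives $\deg\det\mathbf R\le N+2$. Moreover, $\det\mathbf R(t_\star)=1$. Keeping only the components along $\mathbf a$ and using (3.6), we obtain

$$|p_\star|^2\|\mathbf x-\mathbf v\|_2^2\ge\sum_l\nu_l\|\mathbf R(t_l)\|_F^2\ge2\sum_l\nu_l|\det\mathbf R(t_l)|\ge2.$$

This proves (3.9).

*Step 3: arbitrary methods.* Take $L=4(d+1)m(N+1)$, and let $\mathbf U$ be a Haar-distributed orthogonal matrix of order $n$. Give the method the system with matrices $\mathbf U\mathbf B_j\mathbf U^T$ and right-hand side $\mathbf U\mathbf b$. Its solution is $\mathbf U\mathbf x$. Fix the seed, and assume without loss of generality that exactly $N$ calls are made.

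Let $\mathcal S_0$ be the real span of $\operatorname{Re}\mathbf U\mathbf b$ and $\operatorname{Im}\mathbf U\mathbf b$. At the $k$-th call, choose by a fixed measurable rule a unit vector $\mathbf s_k\perp\mathcal S_{k-1}$ such that the supplied vector lies in $\mathcal S_{k-1}+\mathbb R\mathbf s_k$. Let $\mathcal S_k$ be spanned by $\mathcal S_{k-1}$, $\mathbf s_k$ and the answers. Its dimension is at most $2+k(m+1)<n$. Let $\mathcal F_k$ be the $\sigma$-field generated by the data received up to this call and by the restriction of $\mathbf U^T$ to $\mathcal S_k$.

Conditionally on $\mathcal F_k$, the matrix $\mathbf U$ is uniformly distributed among the orthogonal matrices with that restriction. This holds for $k=0$. To pass from $\mathcal F_{k-1}$ to $\mathcal F_k$, first reveal $\mathbf U^T\mathbf s_k$. This determines the preimages of the answers under $\mathbf U$. Then reveal their images. Each revelation is a value of $\mathbf U$ or $\mathbf U^T$ at an already determined vector, so the invariance of Haar measure preserves conditional uniformity.

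This has two consequences. First, let $\mathbf J$ be the reflection that fixes $\mathcal S_N$ and negates its orthogonal complement. Given $\mathcal F_N$, the output $\widehat{\mathbf x}$ is fixed, while $\mathbf U$ and $\mathbf J\mathbf U$ have the same law. The triangle inequality gives

$$\mathbb E\|\mathbf U\mathbf x-\widehat{\mathbf x}\|_2\ge\tfrac12\,\mathbb E\|\mathbf U\mathbf x-\mathbf J\mathbf U\mathbf x\|_2=\mathbb E\operatorname{dist}(\mathbf x,\mathbf U^T\mathcal S_N).\tag{3.11}$$

Second, given $\mathcal F_{k-1}$, the vector $\mathbf U^T\mathbf s_k$ is uniform on the unit sphere of $(\mathbf U^T\mathcal S_{k-1})^\perp$. Draw an auxiliary independent standard Gaussian vector in $\mathbb R^n$. Replace its component in that subspace by the vector of the same length in the direction $\mathbf U^T\mathbf s_k$, and call the result $\boldsymbol\Gamma_k$. It is standard Gaussian conditionally on $\mathcal F_{k-1}$ and the earlier auxiliary vectors. Hence $\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_N$ are independent standard Gaussian vectors, and almost surely

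$$\mathbf U^T\mathbf s_k\in\mathbf U^T\mathcal S_{k-1}+\mathbb R\boldsymbol\Gamma_k.\tag{3.12}$$

Let $\mathbf Q$ be the orthogonal projector of $\mathbb R^L$ onto the span of all rows of all blocks of the $\boldsymbol\Gamma_k$. Its law is rotation invariant and its rank is at most $(d+1)mN$. Let $\mathbf E$ consist of the first two columns of the identity of order $L$. Then $\epsilon=\|\mathbf Q\mathbf E\|_F^2$ satisfies

$$\mathbb E\,\epsilon\le2(d+1)mN/L\le\tfrac12.$$

Suppose that $\epsilon<1$, and put $\mathbf E'=(\mathbf I-\mathbf Q)\mathbf E$. The least eigenvalue of $\mathbf E'^T\mathbf E'=\mathbf E^T\mathbf E'$ is at least $1-\epsilon$. Let $\Pi$ multiply each block from the right by $\mathbf E'(\mathbf E'^T\mathbf E')^{-1}$. This map has the following properties:

- $\|\Pi\|_2\le(1-\epsilon)^{-1/2}$;
- it annihilates every $\boldsymbol\Gamma_k$;
- it commutes with the blockwise action of the $\mathbf B_j$;
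- it sends $\mathbf b$ and $\mathbf x$ to their versions for $L=2$.

By (3.12), the spaces $\mathcal K_k=\Pi\mathbf U^T\mathcal S_k$ therefore satisfy (3.8). From (3.9),

$$\operatorname{dist}(\mathbf x,\mathbf U^T\mathcal S_N)\ge\frac{\sqrt2}{|p_\star|\,\|\Pi\|_2}\ge(1-\epsilon)\frac{\sqrt2}{|p_\star|}.$$

The inequality between the outer terms is trivial when $\epsilon\ge1$. Combining it with (3.11) and (3.7) gives

$$\mathbb E\|\mathbf U\mathbf x-\widehat{\mathbf x}\|_2\ge K_0\varrho^N\|\mathbf x\|_2.$$

Finally, average over the seed. By Fubini's theorem, some $\mathbf U$ has at least this expected error. □

For three terms, the decomposition follows from an enclosure of the field of values.

**Corollary 3.1.** *Let $c_1,c_2,c_3$ be the vertices of a nondegenerate triangle $\mathcal P$ with $0\notin\mathcal P$. Consider all pairs of a complex symmetric $\mathbf A$ and a real symmetric positive definite $\mathbf M$, of any order, such that*

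$$\mathbf v^*\mathbf A\mathbf v/\mathbf v^*\mathbf M\mathbf v\in\mathcal P\qquad\text{for all }\mathbf v\ne0.$$

*If a call returns $\mathbf y=\mathbf M^{-1}\mathbf r$ and $\mathbf A\mathbf y$ for a real $\mathbf r$, then the optimal worst-case convergence factor per call on this class is $\varrho$, with or without randomization.*

*Proof.* Let $\ell_{j0}+\ell_{j1}\operatorname{Re}z+\ell_{j2}\operatorname{Im}z$, $j=1,2,3$, be the barycentric coordinates of $z$. Put

$$\mathbf B_j=\ell_{j0}\mathbf M+\ell_{j1}\operatorname{Re}\mathbf A+\ell_{j2}\operatorname{Im}\mathbf A.$$

These are the unique real matrices with $\sum_j\mathbf B_j=\mathbf M$ and $\sum_jc_j\mathbf B_j=\mathbf A$. They are all positive semidefinite exactly when the enclosure holds. Since $\mathbf M\mathbf y=\mathbf r$ is known, $\mathbf A\mathbf y$ determines the $\mathbf B_j\mathbf y$, and conversely. Theorems 3.1 and 3.2 now apply. □

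We return to the hypotheses of [4, Theorem 3.1] and remove the exact solves. The symbol $\preceq$ denotes the positive semidefinite order.

**Theorem 3.3.** *Let $\mathbf A=\mathbf W+\imath\mathbf T$, with $\mathbf W,\mathbf T$ real symmetric positive semidefinite. Let $\mathbf P$ be real symmetric positive definite, with*

$$\kappa^{-1}\mathbf P\preceq\mathbf W+\mathbf T\preceq\mathbf P$$

*for a known $\kappa\ge1$. Then the RCE iteration can be carried out with one application of $\mathbf P^{-1}$ to a real vector and one real product with each of $\mathbf W$ and $\mathbf T$ per step, so that*

$$\|\mathbf x-\mathbf x^{(k)}\|_{\mathbf P}\le K\left(\frac{\sqrt{6\kappa-4}-1}{\sqrt{6\kappa-4}+1}\right)^{k/2}\|\mathbf x\|_{\mathbf P},\qquad k\ge1,$$

*where $K$ depends only on $\kappa$.*

*Proof.* With $\mathbf H=\mathbf W+\mathbf T$, take the positive semidefinite matrices

$$\mathbf B_1=(6\kappa-4)(\mathbf P-\mathbf H),\quad\mathbf B_2=\kappa\mathbf H-\mathbf P,\quad\mathbf B_3=(5\kappa-4)\mathbf W,\quad\mathbf B_4=(5\kappa-4)\mathbf T,$$

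and the coefficients

$$c_1=\frac1{6\kappa-4},\qquad c_2=1,\qquad c_4=\bar c_3=\frac{(2\kappa-1)+\imath(4\kappa-3)}{2(5\kappa-4)}.$$

Then

$$\sum_j\mathbf B_j=(6\kappa-5)\mathbf P,\qquad\sum_jc_j\mathbf B_j=\frac{4\kappa-3}{2}\big[\mathbf H+\imath(\mathbf T-\mathbf W)\big]=\frac{(4\kappa-3)(1-\imath)}{2}\mathbf A.$$

So a scalar multiple of the system has the form (1.1).

For every $j$ we have $\operatorname{Re}c_j\ge1/(6\kappa-4)$ and $\operatorname{Re}(1/c_j)\ge1$. This is clear for $j=1,2$. For $j=3,4$ it follows from

$$(2\kappa-1)(3\kappa-2)-(5\kappa-4)=6(\kappa-1)^2$$

and

$$2(5\kappa-4)(2\kappa-1)-(2\kappa-1)^2-(4\kappa-3)^2=2(\kappa-1).$$

Hence (1.2) holds, and $|pq|\ge1/(6\kappa-4)$ on $\mathcal P\times\mathcal Q$. Thus $\kappa_\star\le6\kappa-4$, and Theorem 3.1 gives the estimate.

For each computed solution $\mathbf y$, the vector $\mathbf P\mathbf y$ is a known multiple of the right-hand side. Together with $\mathbf W\mathbf y$ and $\mathbf T\mathbf y$, it gives all the $\mathbf B_j\mathbf y$. The products $\mathbf B_j\mathbf u^{(k)}$ and $\mathbf B_j\mathbf w_j^{(k)}$ are then updated by the recurrences of Method 2.1. □

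**Remark 3.1.** At $\kappa=1$, Theorem 3.3 gives the exact-solve factor of [2, 3, 10]. Its factor per two real solves stays below $\sqrt2/2$ as long as $6\kappa-4<17+12\sqrt2$, and in particular for $\kappa\le6$. A symmetric multigrid cycle of this quality therefore gives a better bound than (1.3) gives with exact solves.

**Remark 3.2.** Suppose that (1.4) equals $\delta<1$. Then the $c_j/c_0$ and their reciprocals lie in the disk with diameter $[\frac{1-\delta}{1+\delta},\frac{1+\delta}{1-\delta}]$. Hence $\sqrt{\kappa_\star}\le\frac{1+\delta}{1-\delta}$, that is, $\varrho^2\le\delta$.

## 4 Examples

The following examples are analytical. No numerical experiments are reported.

**Example 4.1.** *Take $(c_1,c_2)=(1/\alpha,\imath)$ and $\mathbf M=\alpha\mathbf W+\mathbf T$, as in [4, Theorem 3.1].*

If $p\in\mathcal P$ has argument $\chi\in[0,\pi/2]$, an admissible $q\in\mathcal Q$ has argument $-\chi$, and

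$$\frac1{pq}=(\alpha\cos\chi+\sin\chi)(\alpha^{-1}\cos\chi+\sin\chi)=1+\tfrac12(\alpha+\alpha^{-1})\sin2\chi.$$

Therefore

$$\kappa_\star=\frac{(\alpha+1)^2}{2\alpha},\qquad\varrho=\frac{\sqrt{\alpha^2+1}}{\alpha+1+\sqrt{2\alpha}}.$$

For every $\alpha>0$, this factor for one real solve is smaller than the bound (1.3) for two.

**Example 4.2.** *Let $\mathbf A=\mathbf W+\imath\mathbf T$, and let $\mathbf V$ be real symmetric positive definite. Suppose that $\lambda_1\mathbf V\preceq\mathbf W\preceq\lambda_2\mathbf V$ and $\mathbf T\succeq\lambda_0\mathbf V$, where $0<\lambda_1<\lambda_2$ and $\lambda_0\ge0$.*

Let $s$ be the positive root of

$$\lambda_1\lambda_2s^2+(\lambda_1+\lambda_2)\lambda_0s=\lambda_2^2,$$

and put $\alpha=\lambda_1s$ and $\beta=\alpha+\lambda_0$. Choose

$$\mathbf B_1=\beta\,\frac{\lambda_2\mathbf V-\mathbf W}{\lambda_2-\lambda_1},\qquad\mathbf B_2=\beta\,\frac{\mathbf W-\lambda_1\mathbf V}{\lambda_2-\lambda_1},\qquad\mathbf B_3=\mathbf T-\lambda_0\mathbf V,$$

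with $c_j=(\lambda_j+\imath\lambda_0)/\beta$ for $j=1,2$, and $c_3=\imath$. Then $\mathbf M=\alpha\mathbf V+\mathbf T$ is the second matrix of Method 1.1. The first is not needed.

The equation for $s$ gives $\beta(\lambda_0+\lambda_2s)=\lambda_0^2+\lambda_2^2$ and $\beta^2\ge\lambda_0^2+\lambda_1^2$. It follows that $\operatorname{Re}((s-\imath)c_j)\ge1$ and $\operatorname{Re}((s+\imath)/c_j)\ge1$ for all $j$. Hence

$$\kappa_\star\le1+s^2,\qquad\varrho\le\frac{s}{1+\sqrt{1+s^2}}.$$

Since $s^2\le\kappa:=\lambda_2/\lambda_1$, this factor for one real solve is below $\sqrt{\kappa+1}/(\sqrt\kappa+1)$. The latter is the bound in [4] for a full PMHSS iteration with general $\mathbf V$, which costs four real solves.

**Example 4.3.** *Discretize $-\nabla\cdot(c\nabla u)=f$, with Dirichlet conditions, by conforming finite elements with a real basis. Let the coefficient $c$ take finitely many values $c_j$, with $1\le|c_j|\le R$ and $|\arg c_j|\le\vartheta<\pi/2$, not all equal.*

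Let $\mathbf B_j$ be the stiffness matrix of the region where $c=c_j$. Then $\mathbf M$ is the discrete Laplacian. We have $\operatorname{Re}c_j\ge\cos\vartheta$ and $\operatorname{Re}(1/c_j)\ge R^{-1}\cos\vartheta$, so

$$\kappa_\star\le R/\cos^2\vartheta$$

for every mesh and every arrangement of the regions. Equality holds if the four values $e^{\pm\imath\vartheta}$ and $Re^{\pm\imath\vartheta}$ occur, as the pair $p=\cos\vartheta$, $q=R^{-1}\cos\vartheta$ shows.

## 5 Concluding Remarks

For the systems (1.1)-(1.2), the number $\kappa_\star$ plays the role that the condition number plays for positive definite systems. The best worst-case relative error of an $N$-solve method lies between $K_0\varrho^N$ and $K_1\varrho^N$. A three-term recurrence attains this rate, and randomization cannot improve it. The setting of the main PMHSS convergence theorem is the case of two coefficients.

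The lower bound has a definite scope. It concerns solves with the fixed matrix $\mathbf M$, lets the dimension grow with $N$, and ranges over all semidefinite $\mathbf B_j$. The four matrices in the proof of Theorem 3.3 satisfy a linear relation, so that theorem is only an upper bound, and we do not claim that $6\kappa-4$ is best possible. The optimal factor per real solve for a field of values in a general convex set, rather than a triangle, is not determined here. The behavior of the RCE iteration in floating-point arithmetic also remains to be studied, particularly when $\operatorname{Im}\zeta$ is small and $K_1$ is large.
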